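\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}

\title{Interpolation via Momentum ResNets with one pulse per point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of the theorem of Ruiz-Balet, Affili and
Zuazua that a Momentum ResNet with one ReLU neuron interpolates any finite
sample, exactly and in any time. Each point receives a single constant pulse.
The pulse is directed along the error that the point would make at the final
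time, and it is switched off when this error vanishes. The proof needs only
Gr\"onwall's inequality and the intermediate value theorem. It uses $N$ switches
for $N$ points, and it also covers dimension one.

As complements, we show that universal approximation requires no minimal time,
and that one scalar memory state suffices in the tracking theorem of the same
authors.
\end{abstract}

\section{Introduction}

\subsection{Objectives}
A deep residual network can be viewed as a controlled differential equation.
Fitting a data set then amounts to steering many initial conditions with the
same control. We consider the continuous-layer Momentum ResNet
\cite{sander,RAZ}
\begin{equation}\label{mom}
 \ddot x+\dot x=w(t)\,\sigma\big(\langle a(t),x\rangle+b(t)\big),
 \qquad t\in(0,T),
\end{equation}
with state $x(t)\in\R^d$, activation $\sigma(r)=\max\{r,0\}$, and controls
$w,a\in L^\infty((0,T);\R^d)$, $b\in L^\infty((0,T);\R)$.

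Ruiz-Balet, Affili and Zuazua \cite[Theorem 2.1]{RAZ} proved that, for $d\geq2$
and any $T>0$, this system can drive finitely many distinct points, initially at
rest, to arbitrary final positions. Our main objective is a simpler proof of
this theorem. We also give a short proof of the other theorem of that paper,
which concerns the tracking of curves by a Neural ODE with memory. No result of
\cite{RAZ} is used in the proofs.

\subsection{Context and notation}
For the first-order equation $\dot x=w\sigma(\langle a,x\rangle+b)$, with
$d\geq2$ and distinct targets, exact interpolation was obtained constructively
by Ruiz-Balet and Zuazua \cite{RZ}. The construction in \cite[Theorem 1]{AHZ}
takes $2N-1$ switches for $N$ points. These arguments move some coordinates
while another one selects the points, and then exchange the roles.

A second approach is to reach the targets approximately and remove the error by
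a general principle. This is done with a Lie bracket condition for ensembles of
mechanical systems in \cite[Section 8]{KPS}, and with the Brouwer degree for
autonomous flows in \cite{LLZ}. Those works deal with other systems. For
\eqref{mom}, the only earlier proof we know is the one in \cite{RAZ}.

Throughout, $|\cdot|$ is the Euclidean norm. We write $x_i$ for the data, $y_i$
for the targets, and $X_i(t)$ for the state at time $t$ of the solution starting
from $x_i$. For bounded controls, all our equations are globally Lipschitz in
the unknowns, so their solutions are unique and global. A \emph{switch} is a
time at which some piecewise constant control jumps.

\subsection{The Momentum ResNets}
The proof in \cite[Appendix A]{RAZ} has three stages. The data are first
prepared so that their first coordinates satisfy separation and sign conditions.
Next, each point is isolated from the others by two pushes in a second
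coordinate, and its first coordinate is corrected by a third push. That push uses
a hyperplane which follows the point, an amplitude computed from the explicit
solution, and a switching time chosen to avoid later coincidences. A last sweep
through the data corrects the other $d-1$ coordinates.

Our proof is a single induction, in which one constant control corrects all the
coordinates of a point. It rests on the following observation. While $w$ is
constant, the position at which a point would arrive if the force were removed
moves \emph{on a straight line} parallel to $w$, whatever the trajectory of the
point may be. If this line passes through the target, then the $d$ endpoint
equations reduce to one scalar equation for the stopping time. It has a
solution by the intermediate value theorem, and \eqref{mom} never has to be
solved.

Several ingredients are borrowed. From \cite{RAZ,RZ} we take the idea of keeping
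the points already treated in the inactive half-space, and from \cite{RAZ} that
of letting them coast to their targets. Ordering the data along a generic
direction and spending one ReLU per point is the static interpolation argument
of \cite[Theorem 1]{zhang}. The predicted final error is known in guidance theory
as the \emph{zero-effort miss} \cite{zarchan}, and short, strong pulses are a
classical tool of mechanics. Our contribution is to combine these with the
stopping rule above.

\subsection{A class of Neural ODEs}
The Memory NODE introduced in \cite{RAZ} is
\begin{equation}\label{mem}
 \begin{cases}
  \dot x=W\vec\sigma(Ax+Cp+b_1)+b_2,\\
  \dot p=u\,\sigma(\langle q,x\rangle+c),
 \end{cases}
\end{equation}
where $x\in\R^d$ is the state, $p\in\R^{d_p}$ is the memory, and $\vec\sigma$
applies $\sigma$ to each coordinate. The controls are bounded functions of time
with values $W,A\in\R^{d\times d}$, $C\in\R^{d\times d_p}$, $b_1,b_2,q\in\R^d$,
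$u\in\R^{d_p}$ and $c\in\R$.

According to \cite[Theorem 3.5]{RAZ}, this system can follow finitely many
curves simultaneously with any accuracy. The proof given there takes
$d_p\geq2d$ and rewrites one half of the memory while the other half is in use.
We write a scalar label once, and then use the triangular matrix of
\cite{zhang}. Driving some variables by others that are kept frozen is a known
device for augmented Neural ODEs \cite{ZGUA}. For the exact tracking of
non-intersecting curves by networks whose width grows with $N$, see
\cite{gugat}.

\subsection{Organization of the paper}
\begin{itemize}
 \item Section \ref{s:mom} contains the statements on Momentum ResNets and the
 two facts about the dynamics that we need. The proofs are completed in
 Appendix \ref{a:mom}.
 \item Section \ref{s:mem} presents the tracking theorem, which is proved in
 Appendix \ref{a:mem}.
 \item Section \ref{s:concl} collects some closing remarks.
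\end{itemize}
The whole proof of the interpolation theorem consists of Subsections
\ref{s:dyn} and \ref{a:main}.

\section{The Momentum ResNets}\label{s:mom}

\textbf{Simultaneous controllability.}
The following statement contains \cite[Theorem 2.1]{RAZ}. The targets are
allowed to coincide.

\begin{theorem}\label{t:main}
Let $T>0$ and $d,N\geq1$. Let $x_1,\dots,x_N\in\R^d$ be distinct, and let
$p_1,\dots,p_N,y_1,\dots,y_N\in\R^d$ be arbitrary. There exist a constant
control $a$ and piecewise constant controls $w,b$, with at most $N$ switches,
such that the solutions of \eqref{mom} with $X_i(0)=x_i$, $\dot X_i(0)=p_i$
satisfy
\[
 X_i(T)=y_i,\qquad i=1,\dots,N.
\]
\end{theorem}

\begin{remark}[Complexity of the controls]
The theorem includes the assertion of \cite[Remark 2.2]{RAZ} that piecewise
constant controls with $O(N)$ switches suffice.
\end{remark}

\begin{remark}[Other activation functions]
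The proof applies to any $L$-Lipschitz function $\sigma$ that vanishes on
$(-\infty,0]$ and is positive on $(0,\infty)$. The only change is that $|v|$
becomes $L|v|$ in Lemma \ref{l:pulse}.
\end{remark}

\textbf{Universal approximation.}
In \cite[Corollary 2.3]{RAZ}, approximation in $L^2$ is obtained for $T$ above a
threshold that depends on the accuracy, and it is left open whether the
threshold is necessary. The two facts behind Theorem \ref{t:main}, together with
the classical density of shallow networks, show that it is not.

\begin{corollary}\label{c:ua}
Let $T>0$, $d\geq1$ and $\epsilon>0$. Denote by $\Phi(x)$ the position at time
$T$ of the solution of \eqref{mom} that starts at rest from $x$.
\begin{enumerate}[label=(\roman*)]
 \item If $K\subset\R^d$ is compact and $f\in C(K;\R^d)$, there are piecewise
 constant controls such that $\sup_K|\Phi-f|<\epsilon$.
 \item If $\Omega\subset\R^d$ is a bounded domain and $f\in L^2(\Omega;\R^d)$,
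 there are piecewise constant controls such that
 $\|\Phi-f\|_{L^2(\Omega)}<\epsilon$.
\end{enumerate}
\end{corollary}

\subsection{Dynamical features}\label{s:dyn}

\textbf{1. The landing point.}
Set $\kappa(t)=1-e^{t-T}$, which is positive for $t<T$. The \emph{landing point}
of a solution $X$ of \eqref{mom} is
\[
 Z(t)=X(t)+\kappa(t)\dot X(t).
\]
Since $\dot\kappa=\kappa-1$, we have $\dot Z=\kappa\,(\ddot X+\dot X)$. As
$\kappa(T)=0$, this gives
\begin{equation}\label{landing}
 \boxed{\ \dot Z=\kappa\,\sigma\big(\langle a,X\rangle+b\big)\,w,
 \qquad Z(T)=X(T).\ }
\end{equation}
In particular, $Z$ is constant as long as no force acts on the point.

\medskip\noindent
\textbf{2. Pulses.}
Let $v,a\in\R^d$, $b\in\R$ and $0<h\leq1$. The \emph{pulse} $(v,a,b)$ on
$[s,s+h]$ is the constant control $w=v/h$, $a$, $b$ on that interval. A short
pulse hardly changes the positions.

\begin{lemma}\label{l:pulse}
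During the pulse, every solution of \eqref{mom} satisfies $|\dot X(t)|\leq V$,
and hence $|X(t)-X(s)|\leq Vh$, where
\[
 V=\big(|\dot X(s)|+|a||X(s)|+|b|\big)\,e^{1+|a|+|v|}
\]
does not depend on $h$.
\end{lemma}

\begin{proof}
The function $R=|\dot X|+|a||X|+|b|$ is Lipschitz. By \eqref{mom},
\[
 \dot R\leq|\ddot X|+|a||\dot X|\leq\big(1+|a|+|v|/h\big)R
\]
almost everywhere. Gr\"onwall's inequality gives $R\leq V$ on $[s,s+h]$.
\end{proof}

\subsection{Ideas of the proofs}
By \eqref{landing}, it suffices to bring every landing point $Z_i$ to $y_i$ and
then remove the force. We order the points along a direction $a$ and treat them
in that order. For the $k$-th point:
\begin{enumerate}[leftmargin=7mm]
 \item Put the hyperplane between this point and the preceding ones, so that
 their landing points stay fixed.
 \item Start a short pulse in the direction $y_k-Z_k$, strong enough to carry
 $Z_k$ beyond $y_k$.
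 \item Stop when $Z_k$ reaches $y_k$.
\end{enumerate}
The landing points of the later points are disturbed, but they will be corrected
in their turn. The order of the positions survives by Lemma \ref{l:pulse}. Any
crossings that the targets require take place after the last pulse, which is why
no second coordinate is needed.

For Corollary \ref{c:ua}, we apply one pulse for each neuron of a shallow
network. The positions are almost frozen meanwhile, so the effects of the pulses
on the landing point add up.

\section{A Neural ODE model}\label{s:mem}

\textbf{Simultaneous tracking control.}
As in \cite{RAZ}, the system \eqref{mem} starts at a time $-\tau<0$ with empty
memory.

\begin{theorem}\label{t:track}
Let $d,d_p\geq1$ and $T,\tau,\epsilon>0$. Let $x_1,\dots,x_N\in\R^d$ be distinct
and let $y_1,\dots,y_N\in C([0,T];\R^d)$. There exist piecewise constant
controls on $(-\tau,T)$ such that the solutions of \eqref{mem} with initial data
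$(x_i,0)$ at time $-\tau$ satisfy
\[
 \sup_{0\leq t\leq T}|X_i(t)-y_i(t)|<\epsilon,\qquad i=1,\dots,N.
\]
\end{theorem}

This contains \cite[Theorem 3.5]{RAZ}. Indeed, the data there are samples of a
map, so repeated inputs can be discarded, and a continuous function of bounded
variation on $(0,T)$ extends continuously to $[0,T]$.

The proof stores a different number $s_i$ in the memory of each point and never
changes it. The state equation can then be reduced to
$\dot X_i=w(t)\sigma(s_i+b(t))$, whose right-hand side does not involve $X_i$.
Prescribing the displacements of all the points over a time interval becomes a
triangular linear system.

\section{Conclusion}\label{s:concl}
Exact interpolation by Momentum ResNets follows from the identity
\eqref{landing}, one Gr\"onwall estimate and a stopping rule. The preparatory
motion, the isolation of each point, the moving hyperplanes and the separate
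treatment of the coordinates in \cite{RAZ} can all be omitted.

Corollary \ref{c:ua} answers the question on the minimal time raised in
\cite[Section 5]{RAZ}. Theorem \ref{t:track} answers, for simultaneous tracking,
the question raised there on the size of the memory. In all three results the
controls may have large amplitudes, and we have not tried to optimize them.

\appendix

\section{Proofs: Momentum ResNets}\label{a:mom}

\subsection{Proof of Theorem \ref{t:main}}\label{a:main}

\begin{proof}
Fix $a\in\R^d$ outside the finitely many hyperplanes $(x_i-x_j)^\perp$,
$i\neq j$, and number the data so that $\langle a,x_i\rangle$ is strictly
increasing in $i$. Let $Z_i$ be the landing point of $X_i$. We construct times
$0=t_0<t_1<\dots<t_N<T$, and constant controls $w,b$ on each $(t_{k-1},t_k)$,
such that
\begin{equation}\label{ind}
 \langle a,X_1(t_k)\rangle<\dots<\langle a,X_N(t_k)\rangle
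 \qquad\text{and}\qquad Z_i(t_k)=y_i\ \text{ for } i\leq k.
\end{equation}
This suffices: with $w=0$ on $(t_N,T)$, identity \eqref{landing} gives
$X_i(T)=Z_i(t_N)=y_i$ for all $i$.

For $k=0$, \eqref{ind} holds by the choice of $a$. Suppose that it holds for
$k-1$, and write $s=t_{k-1}$. By the ordering, we can choose $b$ so that
$\langle a,X_i(s)\rangle+b$ is negative for $i<k$ and positive for $i=k$. Set
\[
 m=\kappa(s)\,\sigma\big(\langle a,X_k(s)\rangle+b\big)>0,
 \qquad v=\frac2m\big(y_k-Z_k(s)\big),
\]
and apply the pulse $(v,a,b)$ on $[s,s+h]$, where $0<h<\min\{1,T-s\}$. By
\eqref{landing},
\[
 Z_k(t)=Z_k(s)+\theta(t)\big(y_k-Z_k(s)\big),\qquad
 \theta(t)=\frac{2}{mh}\int_s^t\kappa(r)\,
 \sigma\big(\langle a,X_k(r)\rangle+b\big)\,dr.
\]

By Lemma \ref{l:pulse}, every $X_i$ stays within $O(h)$ of $X_i(s)$ during the
pulse. Hence the integrand is $m+O(h)$, and $\theta(s+h)=2+O(h)$. We can
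therefore fix $h$ so small that $\theta(s+h)>1$ and that, throughout $[s,s+h]$,
the numbers $\langle a,X_i\rangle+b$ remain strictly increasing in $i$ and
negative for $i<k$.

Since $\theta$ is continuous and $\theta(s)=0$, there is $t_k\in(s,s+h)$ with
$\theta(t_k)=1$. Stop the pulse at $t_k$. Then $Z_k(t_k)=y_k$. The points $i<k$
have felt no force since time $s$, so $Z_i(t_k)=Z_i(s)=y_i$. The ordering is
preserved, and so \eqref{ind} holds for $k$.
\end{proof}

\subsection{Proof of Corollary \ref{c:ua}}
Here, and only here, we use the following theorem of Leshno, Lin, Pinkus and
Schocken \cite{LLPS}: if $\sigma:\R\to\R$ is continuous and is not a polynomial,
then the functions $x\mapsto\sigma(\langle a,x\rangle+b)$, with $a\in\R^d$ and
$b\in\R$, span a dense subspace of $C(K;\R)$ for every compact $K\subset\R^d$.

\begin{proof}
Applying this theorem to each coordinate of $(f(x)-x)/\kappa(0)$, we find
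\[
 G(x)=\sum_{k=1}^n v_k\,\sigma\big(\langle a_k,x\rangle+b_k\big)
 \quad\text{such that}\quad
 \sup_{x\in K}|x+\kappa(0)G(x)-f(x)|<\epsilon.
\]
For $0<h<\min\{1,T/n\}$, apply the pulse $(v_k,a_k,b_k)$ on $[(k-1)h,kh]$,
$k=1,\dots,n$, and take $w=0$ afterwards. Let $X$ start at rest from $x\in K$.
By $n$ successive applications of Lemma \ref{l:pulse}, $X$ and $\dot X$ are
bounded on $[0,nh]$, independently of $h$ and $x$. Thus $X(t)=x+O(h)$ on that
interval. Since $Z(0)=x$, identity \eqref{landing} gives
\[
 \Phi(x)=x+\sum_{k=1}^n\frac{v_k}{h}\int_{(k-1)h}^{kh}\kappa(t)\,
 \sigma\big(\langle a_k,X(t)\rangle+b_k\big)\,dt
 =x+\kappa(0)G(x)+O(h),
\]
uniformly on $K$. Taking $h$ small proves (i). Part (ii) follows from (i) with
$K=\overline\Omega$, because $\Omega$ has finite measure and
$C(\overline\Omega;\R^d)$ is dense in $L^2(\Omega;\R^d)$.
\end{proof}

\section{Proofs: Neural ODE model}\label{a:mem}

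\begin{proof}[Proof of Theorem \ref{t:track}]
In each step, the controls that are not mentioned are zero.
\begin{enumerate}[leftmargin=7mm]
\item \textbf{Labelling.} Choose $q\in\R^d$ and $c\in\R$ so that the numbers
$s_i=\langle q,x_i\rangle+c$ are distinct and positive. Number the data so that
$s_0:=0<s_1<\dots<s_N$. On $(-\tau,-\tau/2)$, use these $q,c$ with
$u=(2/\tau,0,\dots,0)$. The states do not move, and the first memory coordinate
of the $i$-th point becomes $s_i$.

From then on, take $u=0$. Let $C_{11}=1$ be the only nonzero entry of $C$, let
$b_1=(b(t),0,\dots,0)$, and let $W$ have first column $w(t)$ and all other
columns zero. The state equations become
\[
 \dot X_i=w(t)\,\sigma\big(s_i+b(t)\big),\qquad i=1,\dots,N.
\]

\item \textbf{Prescribing displacements.} The $N\times N$ matrix
$S_{ik}=\sigma(s_i-s_{k-1})$ is lower triangular with positive diagonal, hence
invertible. Given a time interval $J$ and vectors
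$\Delta_1,\dots,\Delta_N\in\R^d$, set $v_k=\sum_j(S^{-1})_{kj}\Delta_j$. Divide
$J$ into $N$ equal parts, and take $b=-s_{k-1}$ and $w=Nv_k/|J|$ on the $k$-th
part. Over $J$, the point $X_i$ is displaced by exactly
$\sum_kS_{ik}v_k=\Delta_i$, along a path of length
\[
 \sum_kS_{ik}|v_k|\leq\Lambda\max_j|\Delta_j|,\qquad
 \Lambda=\|S\|_\infty\|S^{-1}\|_\infty .
\]
Here $\|\cdot\|_\infty$ is the largest absolute row sum. The constant $\Lambda$
does not depend on $J$.

\item \textbf{Tracking.} Apply Step 2 on $(-\tau/2,0)$ with
$\Delta_i=y_i(0)-x_i$, so that $X_i(0)=y_i(0)$. Fix
$0<\delta<\epsilon/(\Lambda+1)$. By uniform continuity, there is a partition
$0=r_0<\dots<r_n=T$ such that every $y_i$ has oscillation at most $\delta$ on
each $[r_{l-1},r_l]$. Apply Step 2 on each of these intervals with
$\Delta_i=y_i(r_l)-y_i(r_{l-1})$. Then $X_i(r_l)=y_i(r_l)$ for all $l$, and for
$t\in[r_{l-1},r_l]$,
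\[
 |X_i(t)-y_i(t)|\leq|X_i(t)-X_i(r_{l-1})|+|y_i(r_{l-1})-y_i(t)|
 \leq(\Lambda+1)\delta<\epsilon.\qedhere
\]
\end{enumerate}
\end{proof}

\end{document}
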